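\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\EE}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\emin}{\underline{\varepsilon}}

\begin{document}
\title[Dividends and reinsurance under a solvency constraint]
{Optimal dividends and non-cheap reinsurance under a finite-horizon solvency
constraint: optimization over all admissible policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurance company with a diffusion reserve chooses dividends and non-cheap
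proportional reinsurance to maximize expected discounted dividends. Its
probability of bankruptcy before time $T$, evaluated at time zero, may not
exceed $\eps$. Liang and Yao optimized over a one-parameter family of constant
barrier policies. We optimize over all admissible policies. For every $\eps$
strictly between the least possible probability of bankruptcy and that of the
unconstrained optimum, there is a unique optimal policy. It consists of a
feedback retention ratio and a time-dependent Lipschitz barrier. Under this
policy bankruptcy occurs exactly at time $T$ with positive probability. As a
result, no optimal policy exists in this range if bankruptcy at $T$ is counted
in the constraint. For an initial reserve exceeding the cost of full
reinsurance up to $T$, the value has a positive limit as $\eps\to0$, and we
find the rate of convergence up to constant factors. The value obtained by
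Liang and Yao tends to zero in this limit.
\end{abstract}
\maketitle

\section{Introduction}

This paper studies a large insurance company that pays dividends and buys
proportional reinsurance at a loading higher than its own. Taksar and Zhou
\cite{TZ} (1998) found the policy that maximizes expected discounted
dividends. That policy may carry a high risk of early bankruptcy. It is
therefore natural to ask for the best policy whose probability of bankruptcy
before a given time $T$ is at most $\eps$.

Paulsen \cite{Pa} (2003) introduced a constraint of this type for diffusions
without reinsurance, and Bai, Hunting and Paulsen \cite{BHP} (2012) added
fixed costs. He, Hou and Liang \cite{HHL} (2008) considered cheap reinsurance.
The non-cheap case is the subject of Liang and Yao \cite{LY} (2010); see
\cite{LH,LS} for variants. Theorem 3.1 of \cite{LY} takes, for each $b$, the
best policy that pays nothing below $b$, and raises $b$ until this policy meets
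the constraint. Thus only one policy for each $b$ competes, and its reinsurance
is chosen without regard to the constraint.

Other work treats parts of the full problem. Grandits \cite{Gr} (2015) studied
consumption over a finite horizon under a bound on the ruin probability,
without reinsurance. He reduced it to penalized problems and showed that these
are solved by continuous time-dependent barriers. Hipp \cite{Hi} (2018) used
Lagrange multipliers in Lundberg models. Guan, Xu and Zhou \cite{GXZ} (2023)
solved a finite-horizon problem with both dividends and reinsurance, but with
no constraint; see also \cite{BM} on finite-horizon exit problems with
degenerate control. Avanzi, Lau and Steffensen \cite{ALS} (2022) constrained
the terminal reserve in a model with no dividends and an unrestricted retention
ratio. We know of no earlier solution that combines dividends, reinsurance and
a bound on the probability of bankruptcy before $T$.

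We give such a solution in the model of \cite{LY}. The constraint is imposed at
time zero, and $\eps$ is any level above the least possible probability of
bankruptcy. We prove that the optimal policy exists, is unique and has feedback
form. Whenever the theorem of \cite{LY} raises the barrier, its policy can be
improved strictly in both profit and solvency, from every initial reserve. When
our constraint binds, the optimal time of bankruptcy has an atom at $T$. For
initial reserves above the cost of full reinsurance up to $T$, we also find the
exact order in $\eps$ of the gain from tolerating a small risk.

The penalization follows \cite{Gr}. The passage to an obstacle problem for the
gradient of the value follows \cite{DE,GXZ}. The new difficulty is a jump in
the terminal payoff at zero reserve, where the equation also degenerates. The
analysis in \cite{GXZ} uses a uniform bound on $-v_{xx}/v_x$ and the
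monotonicity of $v_x$ in time, and both fail here. We replace the first by a
Gaussian estimate, derived from a form of Black's equation for the risk
tolerance (see \cite{KZ}). We replace the second by a sliding comparison of the
kind common in free boundary theory. The atom at $T$ is a counterpart of the
concentration of terminal wealth at a Value-at-Risk threshold \cite{BS,ALS}.
The exponential factor in our asymptotic formula is familiar from quantile
hedging \cite{FL}.

Section 2 sets up the model, and Section 3 states and interprets the main
results. Section 4 determines when complete safety is possible and examines
constant barriers. Section 5 lists the properties of the probability of
bankruptcy that we need. The main results are proved in Section 6 and the
lemmas in Section 7. The appendix solves the HJB equation and does not depend
on Sections 4--7.

\section{Mathematical model}

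Let $W$ be a Brownian motion on a filtered probability space satisfying the
usual conditions. Fix $\lambda>\mu>0$ and $\sigma,c,T>0$, and put
\[
\delta=\lambda-\mu,\qquad \theta=\lambda/\sigma,\qquad
\alpha=\theta^2/2,\qquad \bar r=\lambda/\sigma^2 .
\]
An admissible policy $\pi=(a,L)$ consists of a progressively measurable
retention ratio $a_t\in[0,1]$ and an adapted, nondecreasing, right-continuous
dividend process $L$ with $L_{0-}=0$. The reserve is
\begin{equation}\label{state}
dR_t=(\lambda a_t-\delta)\,dt+\sigma a_t\,dW_t-dL_t,\qquad R_{0-}=x>0,
\end{equation}
and we require $\Delta L_t\le R_{t-}$. The time of bankruptcy is
$\tau=\inf\{t\ge0:R_t=0\}$. We identify policies that agree up to $\tau$ (for
$a$, almost everywhere). Put
\begin{equation}\label{problem}
J(x,\pi)=\EE\int_{[0,\tau]}e^{-ct}\,dL_t,\qquad
V(x,\eps)=\sup\{J(x,\pi):\PP[\tau<T]\le\eps\}.
\end{equation}
Let $\overline V(x,\eps)$ be the same supremum under the constraint
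$\PP[\tau\le T]\le\eps$, and let $\emin(x)=\inf_\pi\PP[\tau<T]$. We write
$\Phi$ for the standard normal distribution function.

\subsection*{Feedback policies}
A function $\mathsf a(t,\xi)\in[0,1]$, extended to $\xi<0$ by its value at
$\xi=0$, and a continuous barrier $\beta(t)>0$ define a policy through
\begin{equation}\label{feedback}
\begin{gathered}
X_t=x+\int_0^t(\lambda\mathsf a(u,R_u)-\delta)\,du
      +\int_0^t\sigma\mathsf a(u,R_u)\,dW_u,\\
L_t=\sup_{u\le t}(X_u-\beta(u))^+,\qquad R=X-L .
\end{gathered}
\end{equation}
The map $(X,\beta)\mapsto R$ is Lipschitz in the supremum norm. Hence
\eqref{feedback} has a pathwise unique strong solution on any time interval on
which $\mathsf a$ is uniformly Lipschitz in $\xi$.

We shall use the following \emph{support property}. If $\mathsf a$ is bounded
away from zero for $t\le t_1$, then $X$ has full support among the continuous
paths on $[0,t_1]$ starting at $x$. Indeed, for a smooth such path $\phi$,
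Girsanov's theorem makes $X-\phi$ a martingale with bracket at most
$\sigma^2t$ under an equivalent measure. By time change, this martingale stays
in any neighbourhood of zero with positive probability.

By a \emph{constant barrier policy} we mean \eqref{feedback} with
$\beta\equiv b$ and a Lipschitz function $\mathsf a(\xi)\ge d>0$. The policies
$\pi_b^*$ of \cite{LY} are of this kind, with $d=\min\{1,2\delta/\lambda\}$
\cite[Corollary A.1]{LY}.

\subsection*{The unconstrained problem}
For $r\ge0$ let $h(a,r)=\lambda a-\delta-\frac12\sigma^2a^2r$. Its unique
maximizer over $a\in[0,1]$ is $A(r)=\min\{1,\bar r/r\}$, and the maximum is
\[
H(r)=\mu-\tfrac12\sigma^2r\quad(r\le\bar r),\qquad
H(r)=\alpha/r-\delta\quad(r\ge\bar r).
\]
The function $H$ decreases strictly from $\mu$ to $-\delta$. Let $\kappa$ be
its zero, and put
\[
D(r)=-H'(r)=\tfrac12\sigma^2A(r)^2,\qquad F(r)=rH(r).
\]
The functions $A$, $D$ and $F$ are Lipschitz on $[0,\infty)$.

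Let $r_0$ solve $D(r_0)r_0'=-c-F(r_0)$ with $r_0(0)=\kappa$. Since $F\ge0$ on
$[0,\kappa]$, it decreases strictly and reaches zero at a finite point $b_0$.
Set $r_0=0$ beyond $b_0$, and
\[
y_0(x)=-\int_x^\infty r_0(\xi)\,d\xi,\qquad f(x)=\int_0^xe^{-y_0(\xi)}\,d\xi .
\]
Then $f(x)=\sup_\pi J(x,\pi)$. The supremum is attained by the policy $\pi^0$
with retention $A(r_0(\xi))$ and barrier $b_0$. Moreover, under any policy, the
discounted dividends paid from a stopping time $\gamma$ onward have conditional
expectation at most $e^{-c\gamma}f(R_{\gamma-})$. These facts go back to
\cite{TZ}, and they also follow from the proof of Theorem \ref{verif}. Let
$\eps_0(x)$ be the value of $\PP[\tau<T]$ under $\pi^0$.

\section{Main results}

Let $s$ denote the time remaining until $T$, and put
\[
\cN y=y_s-D(y_x)y_{xx}-F(y_x).
\]
For each $\Lambda\ge0$, Proposition \ref{pde} provides a solution
$(y^\Lambda,b^\Lambda)$ of the free boundary problem
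\begin{equation}\label{fbp}
\begin{cases}
\cN y=c\ \text{ and }\ y<0,&0<x<b(s),\\
y=y_x=0,&x\ge b(s),\\
y_x(s,0)=\kappa,&0<s\le T,\\
v(s,x):=\int_0^xe^{-y(s,\xi)}d\xi\to f(x)+\Lambda,&s\downarrow0,\ x>0.
\end{cases}
\end{equation}
It is unique in the class described there, and it equals $(y_0,b_0)$ when
$\Lambda=0$ (Remark \ref{unique}). Let $\pi^\Lambda$ be the feedback policy with
\begin{equation}\label{policy}
\big(a^\Lambda(t,\xi),\beta^\Lambda(t)\big)=
\begin{cases}
\big(A(y^\Lambda_x(T-t,\xi)),\ b^\Lambda(T-t)\big),&t<T,\\
\big(A(r_0(\xi)),\ b_0\big),&t\ge T.
\end{cases}
\end{equation}
Let $\tau^\Lambda$ be its time of bankruptcy, and put
$\psi(\Lambda)=\PP[\tau^\Lambda<T]$.

\begin{theorem}\label{main}
Assume $\lambda>\mu>0$ and let $x>0$. Then $\emin(x)<\eps_0(x)$, and the
following hold.

\smallskip\noindent
{\rm(i)} If $\eps\ge\eps_0(x)$, then $V(x,\eps)=f(x)$ and $\pi^0$ is the only
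optimal policy.

\smallskip\noindent
{\rm(ii)} If $\emin(x)<\eps<\eps_0(x)$, there is exactly one
$\Lambda=\Lambda(\eps)>0$ with $\psi(\Lambda)=\eps$. The policy $\pi^\Lambda$
is the only optimal policy for \eqref{problem}, and
\begin{equation}\label{dual}
V(x,\eps)=\min_{\Lambda'\ge0}
\big\{v^{\Lambda'}(T,x)-\Lambda'e^{-cT}(1-\eps)\big\},
\end{equation}
with the minimum attained at $\Lambda$. On this interval $V(x,\cdot)$ is
strictly concave and continuously differentiable, with derivative
$e^{-cT}\Lambda(\eps)$.

\smallskip\noindent
{\rm(iii)} In case {\rm(ii)} the barrier $\beta^\Lambda$ is Lipschitz on
$[0,\infty)$. For $t<T$ and $\xi\ge0$,
\[
\beta^\Lambda(t)>b_0,\qquad 0<a^\Lambda(t,\xi)\le A(r_0(\xi)).
\]
Moreover $a^\Lambda(t,0)=A(\kappa)$ and $a^\Lambda(t,\beta^\Lambda(t))=1$,
while $\min_\xi a^\Lambda(t,\xi)\to0$ as $t\uparrow T$.

\smallskip\noindent
{\rm(iv)} In case {\rm(ii)} we have $\PP[\tau^\Lambda=T]>0$. Furthermore
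$\overline V(x,\eps)=V(x,\eps)$, and the supremum defining
$\overline V(x,\eps)$ is not attained.

\smallskip\noindent
{\rm(v)} If $x>\delta T$, then $\emin(x)=0$ and
$V(x,0)\ge f(x-\delta T)>0$. There is a constant $C$, depending on $x$ and the
model parameters, such that for all small $\eps>0$
\begin{equation}\label{rate}
C^{-1}\le
\frac{V(x,\eps)-V(x,0)}
{\eps\,\big(\log\frac1\eps\big)^{-1/2}
 \exp\Big\{\frac\lambda\sigma\sqrt{2T\log\frac1\eps}\Big\}}
\le C .
\end{equation}
\end{theorem}

The next statement compares this with \cite[Theorem 3.1(ii)]{LY}. The policy
there is $\pi^*_{b^*}$, where $b^*=b^*(\eps)>b_0$ is chosen so that the
probability of bankruptcy by time $T$, starting from $b^*$, equals $\eps$.

\begin{corollary}\label{cor}
Let $x>0$.

\smallskip\noindent
{\rm(i)} For every constant barrier policy with $b>b_0$, and in particular for
$\pi^*_{b^*}$, there is a policy with strictly larger $J(x,\cdot)$ and strictly
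smaller $\PP[\tau\le T]$.

\smallskip\noindent
{\rm(ii)} $J(x,\pi^*_{b^*(\eps)})\to0$ as $\eps\to0$. Hence, if $x>\delta T$,
then $\overline V(x,\eps)/J(x,\pi^*_{b^*(\eps)})\to\infty$.
\end{corollary}

These results have the following economic meaning.

\smallskip\noindent
(1) A binding constraint acts like a bonus $\Lambda$, paid at time $T$ if the
company has not failed earlier. The number $e^{-cT}\Lambda$ is the marginal
price of solvency.

\smallskip\noindent
(2) The company uses both of its instruments. It raises the barrier, but only
until $T$, and it buys more reinsurance. It buys reinsurance even when
$\lambda\ge2\mu$, a case in which the policy of \cite{LY} buys none.

\smallskip\noindent
(3) Shortly before $T$ the retention ratio is not monotone in the reserve. A
company at the edge of bankruptcy must take risk to survive, and a rich company
can afford it. At some levels in between, almost all risk is ceded.

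\smallskip\noindent
(4) With positive probability the company spends its last reserve on
reinsurance and fails exactly when the requirement expires. A solvency test at
one fixed horizon does not detect this behaviour.

\begin{remark}\label{scope}
Our constraint is imposed once, at time zero and from the actual initial
reserve. In \cite{Pa,LY} it is imposed from the barrier, so by stationarity it
holds again at each dividend date. We do not claim this renewed constraint for
$\pi^\Lambda$. For $x\ge b^*$ the policy $\pi^*_{b^*}$ is one of the competitors
in \eqref{problem}. The loss in Corollary \ref{cor}(ii) is not caused by the
difference between the two constraints. The policy in the proof of Proposition
\ref{safe}(i) meets the renewed constraint for every $\eps$ and earns
$f(x-\delta T)$. We do not discuss attainment at the endpoint $\eps=\emin(x)$.
\end{remark}

\section{Analysis of solvency in the control model}

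\begin{proposition}\label{safe}
{\rm(i)} $\emin(x)=0$ if and only if $x\ge\delta T$. If $x>\delta T$, then
$V(x,0)\ge f(x-\delta T)$.

\noindent
{\rm(ii)} If $x>\delta T$ and $\eta>0$, then
$V(x+\eta,0)\ge V(x,0+):=\lim_{\eps\downarrow0}V(x,\eps)$.
\end{proposition}

\begin{proof}
(i) With $a=0$ and $L=0$ we have $\tau=x/\delta$, which is at least $T$ when
$x\ge\delta T$. For $x>\delta T$, apply $\pi^0$ to $R-\delta T$, and take $a=0$
once $R$ reaches $\delta T$. This earns $f(x-\delta T)$, and bankruptcy comes
more than $T$ time units after the last dividend.

Let $d\QQ=e^{-\theta W_T-\alpha T}d\PP$. By the Cauchy--Schwarz inequality,
$\QQ[B]\le e^{\alpha T}\PP[B]^{1/2}$ and $\PP[B]\le e^{\alpha T}\QQ[B]^{1/2}$.
For any policy,
\[
S_t=R_{t\wedge\tau}-\delta(T-t\wedge\tau),\qquad t\le T,
\]
is a $\QQ$-supermartingale with $S_T\ge-\delta T\one_{\{\tau<T\}}$. Hence
$\delta T-x\le\delta Te^{\alpha T}\PP[\tau<T]^{1/2}$. So $\emin(x)>0$ for
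$x<\delta T$.

(ii) Let $\pi$ satisfy $\PP[\tau<T]\le\eps$, and let
$\gamma=\inf\{t\le T:S_t\le-\eta\}$, with $\inf\emptyset=\infty$. Doob's
inequality for the submartingale $S^-$ gives
$\QQ[\gamma\le T]\le\delta T\,\QQ[\tau<T]/\eta$. Therefore
$\PP[\gamma\le T]\le C_\eta\eps^{1/4}$.

Start from $x+\eta$ and copy $\pi$ until $\gamma\wedge\tau$, omitting any
payment at time $\gamma$. Afterwards take $a=0$ and pay nothing. The new
reserve is at least $\delta(T-t)$ for $t\le T$, so there is no bankruptcy
before $T$. The dividends lost are worth at most
$\EE[f(R_{\gamma-})\one_{\{\gamma\le T\}}]$. Since $f$ grows linearly and
$\sup_{t\le T\wedge\tau}R_t$ is bounded in $L^2$ uniformly in $\pi$, this is
$O(\eps^{1/8})$. Let $\eps\downarrow0$.
\end{proof}

\begin{proposition}\label{const}
Let $\pi$ be a constant barrier policy with parameters $b$ and $d$. Let
$\zeta>0$ solve $\frac12\sigma^2\zeta^2+\mu\zeta=c$. Then
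\[
\PP[\tau\le T]>\emin(x),\qquad
\PP[\tau\le T]\ge2\Phi\Big(-\frac{b+\mu T}{d\sigma\sqrt T}\Big),
\]
and $J(x,\pi)\le e^{-\zeta(b-x)}f(b)$ for $x\le b$.
\end{proposition}

\begin{proof}
Choose $t_1\in(0,T)$ with $\delta(T-t_1)<b/2$, and let
$B=\{\tau>t_1,\ R_{t_1}>b/2\}$. By the support property,
$\PP[B\cap\{\tau<T\}]>0$. On $B$, switch at time $t_1$ to $a=0$ and no
dividends. This removes these bankruptcies and proves the first inequality.

Next, $R_t\le b+\mu t+\int_0^t\sigma a_u\,dW_u$, and the integral has bracket
at least $d^2\sigma^2t$. Time change and the reflection principle give the
second inequality.

Finally, $e^{-ct+\zeta R_t}$ is a supermartingale. So the first time $\gamma$
at which $R=b$ satisfies
$\EE[e^{-c\gamma}\one_{\{\gamma<\tau\}}]\le e^{-\zeta(b-x)}$. Nothing is paid
before $\gamma$, and the bound on $J$ follows.
\end{proof}

\section{Properties of the probability of bankruptcy}

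Fix $x>0$. The following four lemmas are proved in Section 7.

\begin{lemma}\label{mono}
If $0\le\Lambda_1<\Lambda_2$, then $b^{\Lambda_1}(s)<b^{\Lambda_2}(s)$ for
$0<s\le T$, and $\psi(\Lambda_1)>\psi(\Lambda_2)$. Moreover
$\psi(\Lambda)\to\emin(x)$ as $\Lambda\to\infty$.
\end{lemma}

\begin{lemma}\label{cont}
The function $\psi$ is continuous on $[0,\infty)$.
\end{lemma}

\begin{lemma}\label{atom}
If $\Lambda>0$, then $\PP[\tau^\Lambda=T]>0$.
\end{lemma}

\begin{lemma}\label{tail}
If $x>\delta T$, then
$\theta\sqrt{2T\log(1/\psi(\Lambda))}=\log\Lambda+\log\log\Lambda+O(1)$ as
$\Lambda\to\infty$.
\end{lemma}

\section{Proof of main results}

We first solve the problem with a bonus in place of the constraint. This step
uses only parts (a)--(c) of Proposition \ref{pde}. Put
\[
J^\Lambda(x,\pi)=J(x,\pi)+\Lambda e^{-cT}\PP[\tau\ge T].
\]

\begin{theorem}\label{verif}
Let $\Lambda\ge0$ and $x>0$. The policy $\pi^\Lambda$ is well defined. Every
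admissible $\pi$ satisfies $J^\Lambda(x,\pi)\le v^\Lambda(T,x)$, with equality
if and only if $\pi=\pi^\Lambda$.
\end{theorem}

\begin{proof}
By Proposition \ref{pde}(a), $a^\Lambda$ is uniformly Lipschitz in $\xi$ and
bounded away from zero on $[0,t_1]$ for each $t_1<T$. The same holds on
$[T,\infty)$. So \eqref{feedback} has a unique solution on $[0,T)$. The
coefficients are bounded and $\beta=\beta^\Lambda$ is continuous, so the
solution has a limit at $T$ and continues uniquely from there.

Let $U(t,\cdot)=v^\Lambda(T-t,\cdot)$ for $t<T$ and $U(t,\cdot)=f$ for
$t\ge T$. Put $\varrho=-U_{xx}/U_x$. Then $U_x\ge1$, with equality exactly for
$\xi\ge\beta(t)$. By \eqref{hjb}, which also holds for $(f,b_0)$,
\begin{equation}\label{Ueq}
U_t+U_xH(\varrho)-cU=-c(\xi-\beta(t))^+,\qquad t\ne T .
\end{equation}
Given $\pi$, let $L^c$ be the continuous part of $L$, and define
\begin{align*}
\Gamma_t={}&\int_0^te^{-cu}\Big\{U_x\,[H(\varrho)-h(a_u,\varrho)]
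        +c(R_u-\beta(u))^+\Big\}\,du\\
&+\int_0^te^{-cu}(U_x-1)\,dL^c_u
 +\sum_{0\le u\le t}e^{-cu}\int_{R_u}^{R_{u-}}(U_x(u,\xi)-1)\,d\xi .
\end{align*}
The omitted arguments are $(u,R_u)$. Every term is nonnegative. Define
$\Gamma^\eta$ in the same way with $R+\eta$ in place of $R$. We stop $L$,
$\Gamma$ and $\Gamma^\eta$ at $\tau$. For $t<T$ the derivative $U_x$ is bounded
on $[0,t]\times[0,\infty)$. So It\^o's formula and \eqref{Ueq} give, for
$\eta\ge0$,
\begin{equation}\label{ito}
U(0,x+\eta)=\EE\Big[e^{-c(t\wedge\tau)}U(t\wedge\tau,R_{t\wedge\tau}+\eta)
+\int_{[0,t]}e^{-cu}dL_u+\Gamma^\eta_t\Big].
\end{equation}

Take $\eta>0$. On $\{\tau\ge T\}$, Proposition \ref{pde}(b) gives
$U(t,R_t+\eta)\to f(R_{T-}+\eta)+\Lambda$ as $t\uparrow T$. Because of the
shift, this holds even when $R_{T-}=0$. Apply Fatou's lemma as $t\uparrow T$,
and again as $\eta\downarrow0$:
\begin{equation}\label{first}
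U(0,x)\ge\EE\Big[\int_{[0,T)}e^{-cu}dL_u+\Gamma_{T-}
+e^{-cT}(f(R_{T-})+\Lambda)\one_{\{\tau\ge T\}}\Big].
\end{equation}
It\^o's formula for $f$ on $[T,\infty)$ gives in the same way
\begin{equation}\label{second}
\EE\big[e^{-cT}f(R_{T-})\one_{\{\tau\ge T\}}\big]\ge
\EE\Big[\int_{[T,\infty)}e^{-cu}dL_u+\Gamma_\infty-\Gamma_{T-}\Big],
\end{equation}
with equality if $R$ is bounded up to $\tau$. Hence
\begin{equation}\label{regret}
v^\Lambda(T,x)\ge J^\Lambda(x,\pi)+\EE\,\Gamma_\infty .
\end{equation}

Under $\pi^\Lambda$ the reserve is bounded up to $\tau$ and $\Gamma=0$. Use
\eqref{ito} with $\eta=0$, together with $U(t,0)=0$ and
$U(t,\xi)\le f(\xi+\mu(T-t))+\Lambda$. Letting $t\uparrow T$ gives the reverse
of \eqref{first}. Thus $J^\Lambda(x,\pi^\Lambda)=v^\Lambda(T,x)$.

Conversely, if $\pi$ attains this value, then $\Gamma_\infty=0$ a.s. by
\eqref{regret}. The first integral in $\Gamma$ gives $a_t=a^\Lambda(t,R_t)$
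a.e. By right-continuity it also gives $R_t\le\beta(t)$ for all $t<\tau$. The
sum shows that any jump ends at or above $\beta(t)$. So the only jump is
$(x-\beta(0))^+$, at time zero. The second integral shows that $L^c$ grows only
when $R_t=\beta(t)$. By Skorokhod's lemma $\pi$ solves \eqref{feedback} up to
$\tau$, and pathwise uniqueness gives $\pi=\pi^\Lambda$.
\end{proof}

\begin{remark}\label{unique}
The same proof identifies $v^\Lambda(s,\cdot)$ with the value of the bonus
problem with horizon $s\le T$. So properties (a)--(c) of Proposition \ref{pde}
determine $(y^\Lambda,b^\Lambda)$, and
$|v^\Lambda-v^{\Lambda'}|\le|\Lambda-\Lambda'|$. The pair $(y_0,b_0)$ has these
properties for $\Lambda=0$. Hence the two meanings of $\pi^0$ agree, and
$\psi(0)=\eps_0(x)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is Theorem \ref{verif} with $\Lambda=0$. By Lemmas \ref{mono} and
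\ref{cont}, $\psi$ is a decreasing homeomorphism of $[0,\infty)$ onto
$(\emin(x),\eps_0(x)]$.

(ii) If $\PP[\tau<T]\le\eps$ under $\pi$, then for every $\Lambda'\ge0$
\[
J(x,\pi)\le J^{\Lambda'}(x,\pi)-\Lambda'e^{-cT}(1-\eps)
\le v^{\Lambda'}(T,x)-\Lambda'e^{-cT}(1-\eps).
\]
For $\Lambda'=\Lambda(\eps)$, both inequalities are equalities if and only if
$\pi=\pi^{\Lambda(\eps)}$. This proves optimality, uniqueness and
\eqref{dual}. For two levels $\eps,\eps'$ in the interval, \eqref{dual} gives
\[
e^{-cT}\Lambda(\eps')(\eps'-\eps)\le V(x,\eps')-V(x,\eps)
\le e^{-cT}\Lambda(\eps)(\eps'-\eps).
\]
Since $\Lambda(\cdot)$ is continuous and strictly decreasing, the remaining
claims follow.

We record a consequence. By (i), formula \eqref{dual} also holds for
$\eps\ge\eps_0(x)$. Each $v^\Lambda(T,\cdot)$ is concave. Hence
$1-\emin(x)=\lim_{\Lambda\to\infty}e^{cT}v^\Lambda(T,x)/\Lambda$ is concave,
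and so continuous, on $(0,\infty)$. The set
$\{(x,\eps):x>0,\ \eps>\emin(x)\}$ is therefore open and convex. On this set
$V$ is a finite infimum of concave functions, so it is concave and continuous.

(iii) The Lipschitz property, the bounds on $a^\Lambda$ and its boundary values
follow from Proposition \ref{pde}(a). Lemma \ref{mono} gives
$\beta^\Lambda(t)>b_0$. By Proposition \ref{pde}(c),
\[
\int_0^{b^\Lambda(s)}y^\Lambda_x(s,\xi)\,d\xi=\log v^\Lambda_x(s,0)\to\infty
\qquad(s\downarrow0).
\]
As $b^\Lambda$ is bounded, $\max_\xi y_x^\Lambda(s,\xi)\to\infty$. This is the
last claim.

(iv) The atom is Lemma \ref{atom}. Clearly $\overline V\le V$. Take a policy
that is feasible for $V(x-\eta,\eps)$, with bankruptcy time $\tau$. Run it from
$x$, and after $\tau$ take $a=0$ and pay nothing. Bankruptcy now occurs at
$\tau+\eta/\delta$, so $\overline V(x,\eps)\ge V(x-\eta,\eps)$. By continuity,
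$\overline V(x,\eps)=V(x,\eps)$. A maximizer for $\overline V$ would therefore
be a maximizer for $V$, and so would equal $\pi^\Lambda$. But
$\PP[\tau^\Lambda\le T]>\eps$.

(v) The first two claims are Proposition \ref{safe}(i). The function
$V(\cdot,0+)$ is concave on $(\delta T,\infty)$, and hence continuous there.
Proposition \ref{safe}(ii) gives $V(x-\eta,0+)\le V(x,0)\le V(x,0+)$ for small
$\eta$. Thus $V(x,0)=V(x,0+)$, and by (ii)
\[
V(x,\eps)-V(x,0)=e^{-cT}\int_0^\eps\Lambda(u)\,du .
\]
By Lemma \ref{tail}, for small $u$ the multiplier $\Lambda(u)$ lies between two
constant multiples of
$\ell(u)=(\log\frac1u)^{-1/2}\exp\{\theta\sqrt{2T\log(1/u)}\}$. This function is
slowly varying at zero, so $\int_0^\eps\ell(u)\,du\sim\eps\ell(\eps)$. This
proves \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Let $\pi$ be the given policy and $\tilde\eps=\PP[\tau\le T]$. By
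Proposition \ref{const}, $\tilde\eps>\emin(x)$. By the support property the
reserve exceeds $b_0$ before $\tau$ with positive probability, so
$\pi\ne\pi^0$. Parts (i) and (iv) of Theorem \ref{main} now give
$J(x,\pi)<V(x,\tilde\eps)$. By continuity there is an $\eps$ with
$\emin(x)<\eps<\min\{\tilde\eps,\eps_0(x)\}$ and
$\overline V(x,\eps)=V(x,\eps)>J(x,\pi)$.

(ii) The second inequality of Proposition \ref{const} forces
$b^*(\eps)\to\infty$. The bound on $J$ in that proposition then gives
$J(x,\pi^*_{b^*})\to0$. For $x>\delta T$ and small $\eps$, parts (iv) and (v)
of Theorem \ref{main} give $\overline V(x,\eps)\ge f(x-\delta T)>0$.
\end{proof}

\section{Proof of lemmas}

We omit the superscript $\Lambda$ when it is fixed, and write $r=y_x$. Under
$\pi^\Lambda$ put $Y_t=y(T-t,R_t)$ for $t<T$, $t\le\tau$.

The function $y$ is $C^{1,2}$ off the free boundary. For $s$ away from zero,
$y_x$ is continuous and $y_s,y_{xx}$ are bounded. By the occupation time
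formula for the semimartingale $\beta-R$, the reserve spends zero time on the
barrier. So It\^o's formula applies to $Y$, by mollification. Since $\cN y=c$
below the barrier and $r=0$ on it, we obtain
\begin{equation}\label{Y}
dY_t=(\tfrac12\nu_t^2-c)\,dt+\nu_t\,dW_t,\qquad
\nu_t=\sigma A(r)r=\min\{\sigma r,\theta\},
\end{equation}
where $r=r(T-t,R_t)$. By Proposition \ref{pde}(c), for $\Lambda>0$,
\begin{equation}\label{atruin}
e^{-Y_\tau}\ge\frac{\Lambda e^{-cT}}{\delta(T-\tau)}
\qquad\text{on }\{\tau<T\}.
\end{equation}
By \eqref{Y}, the process $e^{-ct-Y_t}$ stopped at $\tau$ is a martingale on
$[0,T)$. It starts at $v_x(T,x)$. Hence
\begin{equation}\label{late}
\PP[t_1<\tau<T]\le\delta e^{2cT}v_x(T,x)\,(T-t_1)/\Lambda,\qquad t_1<T .
\end{equation}

\begin{proof}[Proof of Lemma \ref{mono}]
Use indices $1,2$ for $\Lambda_1,\Lambda_2$. By Proposition \ref{pde}(d) and
Remark \ref{unique}, $w=y_1-y_2\ge0$. So $b_1\le b_2$. In
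$\{0<s\le T,\ 0<\xi<b_1(s)\}$ both functions solve $\cN y=c$. There
\[
w_s=D(r_1)w_{xx}+\mathsf e\,w_x ,
\]
where, for $s$ away from zero, $\mathsf e$ is bounded and $D(r_1)$ is bounded
below by a positive constant.

Suppose that $w$ vanishes at a point $(s_0,\xi_0)$ of this region. By the
strong maximum principle, $w=0$ on $(0,s_0]\times(0,b_0)$. Then $v_1=v_2$
there, which contradicts $v_i(0+,\cdot)=f+\Lambda_i$. So $w>0$ in the region.
If $b_1(s_0)=b_2(s_0)$ for some $s_0>0$, then $w=w_x=0$ at $(s_0,b_1(s_0))$.
The change of variable $\xi\mapsto\xi-b_1(s)$ flattens the boundary and adds
only a bounded drift, because $b_1$ is Lipschitz. Hopf's lemma then gives
$w_x<0$ at that point, a contradiction. Thus $b_1<b_2$ on $(0,T]$.

By the support property, with positive probability $\pi^{\Lambda_1}$ pays
dividends during $(0,T\wedge\tau)$. It does so at a level below
$\beta^{\Lambda_2}$, so the two policies differ. Theorem \ref{verif} gives
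\[
J^{\Lambda_1}(x,\pi^{\Lambda_1})>J^{\Lambda_1}(x,\pi^{\Lambda_2}),\qquad
J^{\Lambda_2}(x,\pi^{\Lambda_2})>J^{\Lambda_2}(x,\pi^{\Lambda_1}).
\]
Adding these yields $\psi(\Lambda_1)>\psi(\Lambda_2)$. Finally, for any policy,
\[
f(x)+\Lambda e^{-cT}(1-\psi(\Lambda))\ge v^\Lambda(T,x)
\ge\Lambda e^{-cT}\PP[\tau\ge T].
\]
Hence $\emin(x)\le\psi(\Lambda)\le\emin(x)+e^{cT}f(x)/\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cont}]
Let $\Lambda_k\to\Lambda$. By Remark \ref{unique}, $v^{\Lambda_k}\to v$. The
bounds in Proposition \ref{pde}(d) then give $y^{\Lambda_k}\to y$ and
$r^{\Lambda_k}\to r$, uniformly for $s$ away from zero. Since
$\cN y=y_s+H(y_x)_x-F(y_x)$, we get $\cN y^{\Lambda_k}\to\cN y$ in
distributions. This says that
$\one_{\{\xi<b^{\Lambda_k}(s)\}}\to\one_{\{\xi<b(s)\}}$ in distributions. The
barriers are equi-Lipschitz, so $b^{\Lambda_k}\to b$ uniformly.

Fix $t_1<T$ with $\PP[\tau^\Lambda=t_1]=0$, and solve \eqref{feedback} on
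$[0,t_1]$ without stopping at zero. Gronwall's inequality, with the Lipschitz
constant of $a^\Lambda$, gives
$\EE\sup_{t\le t_1}|R^{\Lambda_k}_t-R^\Lambda_t|^2\to0$. The process
$R^\Lambda$ is nondegenerate, so it takes negative values immediately after
reaching zero. Hence $\PP[\min_{t\le t_1}R_t^\Lambda=0]=0$, and
\[
\PP[\tau^{\Lambda_k}\le t_1]\to\PP[\tau^\Lambda\le t_1].
\]
Letting $t_1\uparrow T$ gives $\liminf\psi(\Lambda_k)\ge\psi(\Lambda)$. If
$\Lambda>0$, then \eqref{late} gives $\limsup\psi(\Lambda_k)\le\psi(\Lambda)$.
If $\Lambda=0$, this last inequality follows from Lemma \ref{mono}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{atom}]
Let $y_*=y_0(0)<0$. By Proposition \ref{pde}(c) there is $s_1\in(0,T)$ such
that $y(s,0)<y_*-4$ for $s\le s_1$. Put $t_1=T-s_1$. The coefficients in
\eqref{Y} are bounded by constants. So, after decreasing $s_1$, Doob's
inequality gives
\[
\PP\Big[\sup_{t_1\le t<T}|Y_{t\wedge\tau}-Y_{t_1}|<1\ \Big|\ \mathcal F_{t_1}\Big]
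\ge\tfrac12\qquad\text{on }\{\tau>t_1\}.
\]
The set $\{\xi:y_*-3<y(s_1,\xi)<y_*-2\}$ is a nonempty open subinterval of
$(0,b(s_1))$. By the support property, with positive probability $\tau>t_1$
and $R_{t_1}$ lies in this interval. Hence, with positive probability,
\[
\tau>t_1\quad\text{and}\quad
y_*-4<Y_{t\wedge\tau}<y_*-1\ \text{ for all }t\in[t_1,T).
\]
On this event the lower bound rules out $\tau<T$. If $R_T>0$, then
$Y_t\to y_0(R_T)>y_*$ as $t\uparrow T$, which contradicts the upper bound. So
$R_T=0$ and $\tau=T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tail}]
Let $\Lambda$ be large and $m=\log\Lambda+\log\log\Lambda$. The constants below
do not depend on $\Lambda$. Theorem \ref{verif} gives
$v(T,x)\le f(x)+\Lambda e^{-cT}$ and $v(T,\delta T)\ge\Lambda e^{-cT}$. By
concavity, $v_x(T,x)\le f(x)/(x-\delta T)$. Hence $-C\le Y_0\le0$.

\emph{Upper bound for $\psi$.}
Let $N_t=-\int_0^{t\wedge\tau}\nu_u\,dW_u$. By \eqref{Y}, $-Y_t\le C+N_t$. On
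$\{\tau<T\}$ put $s=T-\tau$. Use \eqref{atruin} and the inequality
$\log(1/s)\ge\log k-ks$, with $k=(\log\Lambda)/(4T)$. For a suitable $C_1$ and
$m_1=m-C_1\ge\frac12\log\Lambda$, this gives
\[
N_\tau\ge m_1-\frac{s\log\Lambda}{4T}\ge\frac{m_1}2+\frac{m_1\tau}{2T}.
\]
Let $\gamma=m_1/(\theta^2T)$. Since $\nu\le\theta$, the process
$\exp\{\gamma N_t-\frac12\gamma^2\theta^2t\}$ is a supermartingale. On
$\{\tau<T\}$ its value at $\tau$ is at least $e^{\gamma m_1/2}$. Therefore
\[
\psi(\Lambda)\le\exp\{-(m-C_1)^2/(2\theta^2T)\}.
\]

\emph{Lower bound for $\psi$.}
Let $Z=Y+\bar rR$. Then $Z_0\le\bar rx$, the drift of $Z$ is at most
$\alpha+\bar r\mu$, and dividends only decrease $Z$. Its diffusion coefficient
is $\nu_t+\theta a_t$. At each time either $\nu_t=\theta$ or $a_t=1$, so this
coefficient is at least $\theta$. Let $N'$ be the martingale part of $Z$,
continued after $\tau$ with diffusion coefficient $\theta$.

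Put $t_1=T-1/\log\Lambda$. On $\{\tau>t_1\}$, Proposition \ref{pde}(c) gives
\[
Z_t\ge y(T-t,0)\ge-m-C\qquad(t\le t_1),
\]
and hence $\min_{t\le t_1}N'_t\ge-m-C_2$. Since
$\langle N'\rangle_{t_1}\ge\theta^2t_1$, time change and the reflection
principle give
\[
\psi(\Lambda)\ge2\Phi\Big(-\frac{m+C_2}{\theta\sqrt{t_1}}\Big)
\ge\exp\{-(m+C_3)^2/(2\theta^2T)\}.
\]
The last step uses $m/\sqrt{t_1}=m/\sqrt T+O(1)$ and
$\Phi(-z)\ge e^{-(z+2)^2/2}$ for $z\ge0$. The two bounds prove the lemma.
\end{proof}

\appendix
\section{Solution of the HJB equation}

Let $G=([0,T]\times[0,\infty))\setminus\{(0,0)\}$. We write $W^{1,2}_p$ for the
Sobolev space with one time derivative and two space derivatives in $L^p$.

\begin{proposition}\label{pde}
For each $\Lambda\ge0$ there are a function $y$ on $G$ and a Lipschitz function
$b:[0,T]\to[b_0,\infty)$ with $b(0)=b_0$ such that the following hold. Here
$r=y_x$, and $v(s,x)=\int_0^xe^{-y(s,\xi)}d\xi$ for $s>0$.

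\smallskip\noindent
{\rm(a)} On compact subsets of $G$, $y\in W_p^{1,2}$ for all $p<\infty$. In
particular $y$ and $r$ are continuous on $G$. We have $y(0,\cdot)=y_0$,
$r(s,0)=\kappa$, $y\le y_0$, $r\ge r_0$, and
\[
\{y<0\}=\{x<b(s)\},\qquad \cN y=c\,\one_{\{x<b(s)\}}\quad\text{a.e.}
\]
For each $\eta>0$ the functions $y,r,y_s,y_{xx}$ are bounded on $\{s\ge\eta\}$.
The function $v$ is $C^{1,2}$ on $(0,T]\times[0,\infty)$, and
\begin{equation}\label{hjb}
v_s=v_xH(r)-cv+c(x-b(s))^+ .
\end{equation}

\noindent
{\rm(b)} $v(s,x)\le f(x+\mu s)+\Lambda$ for all $x\ge0$, and
$v(s,x)\ge e^{-cs}(f(x-\delta s)+\Lambda)$ for $x\ge\delta s$.

\smallskip\noindent
{\rm(c)} $\Lambda e^{-cT}/(\delta s)\le v_x(s,0)\le C(1+\Lambda)/s$, with $C$
independent of $\Lambda$ and $s$.

\smallskip\noindent
{\rm(d)} The local $W_p^{1,2}$ norms of $y$ and the Lipschitz constant of $b$
are bounded for $\Lambda$ in bounded sets. Given $\Lambda_1<\Lambda_2$, the
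solutions can be chosen with $y^{\Lambda_2}\le y^{\Lambda_1}$.
\end{proposition}

Besides maximum principles we use the following linear theory
\cite[Chapters III and IV]{LSU}, \cite[Chapters IV--VII]{Li}. Consider
$w_s-\mathsf d\,w_{xx}=\mathsf k$ on a rectangle. Assume that $\mathsf d$ lies
between two positive constants, $\mathsf k$ is bounded, the Neumann data are
constant, and the initial datum is in $W^2_\infty$ and compatible with them.
\begin{itemize}
\item[(L1)] The derivative $z=w_x$ is a weak solution of
$z_s=(\mathsf d\,z_x+\mathsf k)_x$. It has a H\"older bound up to the boundary
that does not involve the modulus of continuity of $\mathsf d$
(De Giorgi--Nash).
\item[(L2)] If $\mathsf d$ is continuous, there is a unique solution in
$W_p^{1,2}$ for $3<p<\infty$. Its norm is bounded in terms of the data and the
modulus of continuity of $\mathsf d$.
\item[(L3)] Where $\mathsf d$ and $\mathsf k$ are H\"older continuous, so are
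$w_s$ and $w_{xx}$. This holds up to the lateral boundary for $s>0$, and up to
$s=0$ where the initial datum has a H\"older second derivative (Schauder).
\end{itemize}
Each estimate has a local form, in which the data and bounds for $w$ and $w_x$
are needed only on a neighbourhood.

\begin{proof}
\emph{Step 1: approximation.}
Extend $y_0$ to $x<0$ linearly with slope $\kappa$. Let $\chi_n$ be smooth and
nonincreasing, equal to $1$ on $(-\infty,-1/n]$ and to $0$ on $[0,\infty)$. Let
$\rho_n$ be a smooth nonincreasing probability density on $[0,\infty)$,
supported in $[0,1/n]$, with $\rho_n'(0)=-\kappa\rho_n(0)$. For large $n$
consider, on $[0,T]\times[0,n]$,
\begin{equation}\label{approx}
\begin{gathered}
\cN y^n=c\chi_n(y^n),\qquad y^n_x(s,0)=\kappa,\qquad y^n_x(s,n)=0,\\
e^{-y^n(0,x)}=e^{-y_0(x-1/n)}+\Lambda\rho_n(x).
\end{gathered}
\end{equation}
The initial datum is nonpositive, nondecreasing, in $W^2_\infty$, and
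compatible with the boundary data. Let $m_n$ be its largest slope.

Truncate the arguments of $D$ and $F$ to $[0,m_n]$. Given a function $z$ with
$z$ and $z_x$ continuous, solve $w_s-D(z_x)w_{xx}=F(z_x)+c\chi_n(z)$ with the
data in \eqref{approx}. Uniformly in $z$, the function $w$ is bounded, $w_x$ is
H\"older by (L1), and $w_s$ is bounded in $L^2$ (multiply the equation by
$w_{xx}$). So the map $z\mapsto w$ has relatively compact range, and it is
continuous by (L2). Schauder's theorem gives a fixed point $y^n$.

The derivative $r^n=y^n_x$ is a weak solution of
\[
r_s=(D(r)r_x)_x+F'(r)r_x+c\chi_n'(y^n)r .
\]
Since $\chi_n'\le0$, the maximum principle gives $0\le r^n\le m_n$. So the
truncation is inactive. Comparison with the supersolution $0$ gives $y^n\le0$.
Comparison of two solutions shows that $y^n$ is nonincreasing in $\Lambda$.

\smallskip
\emph{Step 2: bounds for the value and its slope.}
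Let $v^n=\int_0^xe^{-y^n}d\xi$. For $u=e^{-y^n}$, equation \eqref{approx} reads
$u_s=(uH(r^n))_x-cu\chi_n(y^n)$. Since $H(\kappa)=0$, integration gives
\begin{equation}\label{vn}
v^n_s=v^n_xH(r^n)-c\int_0^xv^n_x\,\chi_n(y^n)\,d\xi .
\end{equation}
So $v^n$ is concave in $x$ and of class $C^{1,2}$, and
$-\delta v^n_x-cv^n\le v^n_s\le\mu v^n_x$. Integrate these inequalities along
lines. Whenever the arguments lie in $[0,n]$, we get
\begin{equation}\label{sandwich}
e^{-cs}v^n(0,x-\delta s)\le v^n(s,x)\le v^n(0,x+\mu s).
\end{equation}
Also $v^n(0,\cdot)\le f+\Lambda+C/n$ everywhere, and
$v^n(0,\cdot)\ge f+\Lambda-C/n$ on $[1/n,n]$.

Choose $k$ with $H(k/T)=-\delta/2$. On the triangle $0\le x\le\delta s/2$,
$0<s\le T$, let $\bar v=M(1-e^{-kx/s})$. By \eqref{sandwich} we can take
$M=C(1+\Lambda)$ so that $v^n\le\bar v$ on the side $x=\delta s/2$. Both
functions vanish on $x=0$, and $v^n\to0$ at the vertex. Suppose that
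$v^n-\bar v$ has a positive maximum. There $v^n_x=\bar v_x$ and
$r^n\ge k/s\ge k/T$, and
\[
v^n_s\ge\bar v_s=-\frac xs\,v^n_x>-\frac\delta2\,v^n_x\ge v^n_xH(r^n).
\]
This contradicts \eqref{vn}. So $v^n\le\bar v$, and therefore
\begin{equation}\label{slope}
1\le e^{-y^n(s,x)}\le v^n_x(s,0)\le C(1+\Lambda)/s .
\end{equation}

\smallskip
\emph{Step 3: a bound for $r^n$ away from the corner.}
Let $r^*=\max\{\kappa,\bar r\}$ and
\[
\varphi(s,y)=\frac1{r^*}\,
\Phi\Big(\frac{y-y_0(0)-(\alpha+c)s}{\theta\sqrt s}\Big).
\]
Then $\varphi_y\ge0$ and $\varphi_s+(\alpha+c)\varphi_y=\alpha\varphi_{yy}$. We
claim that
\begin{equation}\label{gauss}
r^n(s,x)\,\varphi(s,y^n(s,x))\le1 .
\end{equation}

Let $O$ be the set where \eqref{gauss} fails. On $O$ we have $r^n>r^*$. So $O$
does not meet $x=0$ or $x=n$. On $O$ we also have $D(r^n)=\alpha/(r^n)^2$ and
$F(r^n)=\alpha-\delta r^n$, and $y^n$ is smooth there. Put $q=1/r^n$ and
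$\mathcal M=\partial_s-\alpha q^2\partial_{xx}+\delta\partial_x$. Equation
\eqref{approx} and its derivative in $x$ become
\[
\mathcal My^n=\alpha+c\chi_n(y^n),\qquad
\mathcal Mq=-c\chi_n'(y^n)\,q\ge0 .
\]
Since $qy^n_x=1$, it follows that
\[
\mathcal M[\varphi(s,y^n)]
=\varphi_s+(\alpha+c\chi_n)\varphi_y-\alpha\varphi_{yy}\le0 .
\]
Thus $q-\varphi(s,y^n)$ is a negative supersolution in $O$. It vanishes on the
relative boundary of $O$ in $\{s>0\}$.

Now consider a point $(0,x)$. If $y^n(0,x)<y_0(0)$, then $\varphi(s,y^n)\to0$
at that point. Otherwise $x\ge1/n$, and so $r^n(0,x)\le\kappa\le r^*$. In both
cases $\limsup r^n\varphi\le1$ at $(0,x)$. The maximum principle shows that $O$
is empty, which proves \eqref{gauss}.

By \eqref{slope} and \eqref{gauss}, $y^n$ and $r^n$ are bounded on
$\{s\ge\eta\}$, uniformly in $n$. Next let $0<\eta<b_0$. By concavity and
\eqref{sandwich}, as $s\to0$ and $n\to\infty$,
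\[
v^n_x(s,\eta)\le\frac{v^n(s,\eta)-v^n(s,\eta/2)}{\eta/2}
\longrightarrow\frac{f(\eta)-f(\eta/2)}{\eta/2}<f'(\eta/2).
\]
So for small $s$, large $n$ and $x\ge\eta$ we have
$y^n\ge y_0(\eta/2)>y_0(0)$. For small $s$, \eqref{gauss} then gives
$r^n\le2r^*$ there. We conclude that $y^n$ and $r^n$ are bounded outside any
neighbourhood of $(0,0)$, uniformly for large $n$ and bounded $\Lambda$.

\smallskip
\emph{Step 4: the limit.}
By Step 3, \eqref{approx} is uniformly parabolic on compact subsets of $G$. By
(L1) and then (L2), $y^n$ is bounded in $W^{1,2}_p$ on such sets. Along a
subsequence, $y^n\to y$ and $r^n\to r$ locally uniformly in $G$. The limit
satisfies $y\le0$, $r\ge0$, $r(s,0)=\kappa$, $y(0,\cdot)=y_0$, and $\cN y=c$ on
$\{y<0\}$. On $\{y=0\}$ the derivatives $y_s,y_x,y_{xx}$ vanish a.e. Hence
$\cN y=c\one_{\{y<0\}}$ a.e.

Part (b) follows from \eqref{sandwich}. The upper bound in (c) is
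\eqref{slope}. The lower bound follows from $v(s,\delta s)\ge\Lambda e^{-cs}$
and concavity. A common subsequence for $\Lambda_1$ and $\Lambda_2$ gives the
ordering in (d).

\smallskip
\emph{Step 5: comparison with the unconstrained solution.}
We use the following principle on half-strips $[s_1,s_2]\times[x_1,\infty)$.
Let $y_1,y_2\le0$ be bounded and locally $W^{1,2}_p$, with bounded nonnegative
$x$-derivatives. Assume that $\cN y_1\le c$, and that $\cN y_2\ge c$ on
$\{y_2<0\}$. Assume that $y_1\le y_2$ at $s=s_1$. On $x=x_1$ assume either
$y_1\le y_2$ throughout or $\partial_xy_1=\partial_xy_2$ throughout. Then
$y_1\le y_2$.

To see this, write $\cN y=y_s+H(y_x)_x-F(y_x)$ and let $w=y_1-y_2$. On
$\{w>0\}$ we have $y_2<0$. So there $w_s\le(\mathsf d\,w_x)_x+\mathsf e\,w_x$,
with $\mathsf d$ between positive constants and $\mathsf e$ bounded. Multiply by
$w^+e^{-x}$, integrate, and apply Gronwall's inequality.

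Let $\omega(\eta)=\sup_x(y(\eta,x)-y_0(x))^+$. The function $y$ is continuous
on $G$, nonpositive and nondecreasing in $x$. Hence $\omega(\eta)\to0$ as
$\eta\downarrow0$. Comparing $y-\omega(\eta)$ with $y_0$ on
$[\eta,T]\times[0,\infty)$ gives $y\le y_0$. In particular $\cN y=c$ for
$x<b_0$.

Let $z=r_0-r$ on $0<x<b_0$. It is a weak solution of
\[
z_s=(D(r)z_x+\mathsf e\,z)_x,\qquad
\mathsf e\,z=(D(r_0)-D(r))r_0'+F(r_0)-F(r).
\]
Here $\mathsf e$ is bounded on the whole strip, and $z\le0$ at $x=0$ and at
$x=b_0$. Where $z>0$ we have $r<\kappa$, so $D(r)\ge D(\kappa)$. Testing with
$z^+$ gives
\[
\frac d{ds}\int_0^{b_0}(z^+)^2dx\le C\int_0^{b_0}(z^+)^2dx,\qquad 0<s\le T.
\]
Since $z^+\le\kappa$, the integral tends to zero as $s\downarrow0$ by bounded
convergence. Hence $r\ge r_0$.

\smallskip
\emph{Step 6: the free boundary.}
Let $x_1=b_0/2$. The derivative $y_0''$ is Lipschitz on $(0,b_0)$. So (L3)
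gives $|y_s(s,x_1)|\le C_1$ on $[0,T]$, uniformly for bounded $\Lambda$. Put
$K=C_1/r_0(3b_0/4)$. We claim that
\begin{equation}\label{cone}
y(s',x)\le y(s,x+K|s-s'|)\qquad\text{for }x\ge x_1,\ K|s-s'|\le b_0/4 .
\end{equation}
Since $r\ge r_0$, this holds at $x=x_1$. That gives the lateral condition in
each of the three comparisons below. Fix $u\in(0,T]$ with $Ku\le b_0/4$, and
work on $x\ge x_1$.

First, $y(u,x)\le y_0(x)\le y_0(x+Ku)$. So the principle of Step 5 gives
$y(s+u,x)\le y(s,x+Ku)$. Second, $\tilde y(s,x)=y(s,x+Ks)$ satisfies
$\cN\tilde y=c+K\tilde y_x\ge c$ where it is negative. So $y_0\le\tilde y$ for
$s\le u$, and in particular $y(0,x)\le y(u,x+Ku)$. Third, with this as the
initial inequality, we get $y(s,x)\le y(s+u,x+Ku)$. This proves \eqref{cone}.

Define $b(s)=\inf\{x:y(s,x)=0\}$. Then $b(0)=b_0\le b(s)$, and
$\{y<0\}=\{x<b(s)\}$ because $r\ge0$. By \eqref{cone}, $b$ is finite and
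$K$-Lipschitz, and $|y_s|\le Kr$ for $x\ge x_1$. The equation then bounds
$y_{xx}$ for $x\ge x_1$. For $x\le x_1$ and $s\ge\eta$, (L3) bounds $y_s$ and
$y_{xx}$.

Finally, the computation that gave \eqref{vn} now gives
$v_s=v_xH(r)-c\,v(s,x\wedge b(s))$. This is \eqref{hjb}. Its right side is
continuous, so $v\in C^{1,2}$.
\end{proof}

\end{document}
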